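# ON WHEN SMOOTHING HELPS THE BOOTSTRAP: THE VARIANCE OF SAMPLE AND REGRESSION QUANTILES

Claude

*Autonomous unpublished manuscript*

Hall, DiCiccio and Romano expanded the smoothed bootstrap estimate of the variance of a sample quantile for bandwidths with $nh^3/\log n\to\infty$. We give an expansion which holds for all small bandwidths, including $h=0$. For nonnegative kernels it extends to heteroscedastic and misspecified quantile regression. There we assume fixed dimension, exponentially decaying covariate tails, a nonsingular Hessian and a conditional density of Hölder smoothness $s$ in the response, and we confine the coefficient vector to a ball of radius $n$. For $s>1/2$ the leading random term is asymptotically normal and of exact order $(nh+n^{1/2})^{-1/2}$. For every $s>0$ the minimax rate for estimating the normalized finite-sample covariance matrix is $n^{-\min\{s/2,\,s/(2s+1)\}}$, and when $s$ is known it is attained by resampling from proper distributions. In this sense smoothing improves the rate of the bootstrap if and only if $s>1/2$.

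*AMS subject classifications.* Primary 62G09; secondary 62G20, 62G30.

*Key words and phrases.* Bandwidth, $L^1$ regression, minimax rate, quantile, smoothed bootstrap, variance estimation.

## 1. Introduction

Hall and Martin (1988) found that the bootstrap estimates the variance of a sample quantile with relative error of exact order $n^{-1/4}$. Hall, DiCiccio and Romano (1989), hereafter HDR, reduced this to $n^{-r/(2r+1)}$ by smoothing with a kernel of order $r$. Their Theorem 3.1 requires a density with $r\ge2$ derivatives and a bandwidth satisfying $nh^3/\log n\to\infty$. They presented the sample quantile as a tractable representative of a wider class that includes $L^1$ regression. This leaves three questions. What happens at bandwidths between zero and $n^{-1/3}$? Does the theorem hold in regression? And what is the best possible rate at a given degree of smoothness?

For sample quantiles, Lee and Young (1994) made higher-order smoothing compatible with resampling, and Cheung and Lee (2005) improved on $n^{-1/4}$ with the $m$ out of $n$ bootstrap. Ho and Lee (2005) studied the effect of smoothing on coverage. In regression, the closest work is that of De Angelis, Hall and Young (1993). They assumed identically distributed errors, and obtained the rates $n^{-1/4}$ and $n^{-2/5}$ for unsmoothed and smoothed residual bootstrap estimates of the distribution function. Portnoy (2012) gave a nearly root-$n$ normal approximation in smooth, correctly specified models. Kato (2011) and Hagemann (2017) proved consistency of bootstrap second moments, and Kato (2012) proved asymptotic normality of the kernel plug-in estimator of the Hessian. We know of no exact rate or limit law for the bootstrap covariance matrix of a regression quantile in a heteroscedastic model.

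We answer the three questions for regression quantiles in fixed dimension. The covariates have exponentially decaying tails, the Hessian is nonsingular, and the conditional density has Hölder smoothness $s$ in the response. No continuity in the covariates is needed, and the linear model may be false. The estimator is confined to a ball of radius $n$ so that its moments exist. Kernels are nonnegative in regression, but may change sign in HDR's setting.

Theorem 3.1 shows that, at every small bandwidth, the bootstrap covariance matrix is close to a sandwich matrix formed from a kernel estimate of the Hessian. The relevant kernel is the user's kernel convolved with a normal density of width of order $n^{-1/2}$. For $s>1/2$, Theorem 3.2 gives the limit law. It contains the limit laws of Hall and Martin and of HDR as its two extremes, and places the transition at $h\asymp n^{-1/2}$. Theorem 3.3 shows that the minimax rate is $n^{-s/(2s+1)}$ for $s>1/2$ and $n^{-s/2}$ for $s\le1/2$. The first rate is familiar from density estimation [Farrell (1972)]. The second is slower than the density estimation rate when $s<1/2$, and the unsmoothed bootstrap already attains it.

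HDR's proof rests on the integral formula for the variance of an order statistic, which is not available in regression. Direct use of a Bahadur representation leaves an error of about $n^{-1/4}$, which would hide every effect under study. We instead use a leave-one-out argument to show that the Bahadur remainder is almost uncorrelated with the linear term. Such arguments are familiar in $M$-estimation; see, for example, El Karoui, Bean, Bickel, Lim and Yu (2013). Ours needs no density, so one lemma serves for the population and for all the resampling distributions.

The estimators are defined in Section 2. The theorems are stated in Section 3 and proved in Section 4.

## 2. The smoothed bootstrap

Let $(X_i,Y_i)$, $1\le i\le n$, be a random sample from a law $P$ on $\mathbb R^d\times\mathbb R$, and fix $0<p<1$. We write $|\cdot|$ for Euclidean and operator norms. The regression quantile $\hat\beta$ of Koenker and Bassett (1978) minimizes

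$$\sum_{i=1}^n (Y_i-X_i^Tb)\{p-I(Y_i<X_i^Tb)\}. \tag{2.1}$$

We minimize over $|b|\le n$ and resolve ties by any measurable rule. Some convention of this kind is needed, since a resample can have a singular design. For any law $Q$, put

$$v_n(Q)\equiv n\operatorname{cov}_Q(\hat\beta).$$

Our target is the finite-sample matrix $v_n\equiv v_n(P)$.

Let $K$ be a probability density and let $h\ge0$. Choose one data pair at random and add $h\epsilon$ to its response, where $\epsilon$ has density $K$. Call the resulting law $\hat P_h$. The smoothed bootstrap estimate is

$$\hat v_h\equiv v_n(\hat P_h),$$

and $h=0$ gives the ordinary pairs bootstrap.

When $d=1$ and $X\equiv1$, the $k$th order statistic with $k=[np]+1$ minimizes (2.1). Define the polynomial $B(u)\equiv\sum_{j\ge k}\binom nju^j(1-u)^{n-j}$. Under a distribution function $F$, $n$ times the variance of this order statistic is

$$v_n^\circ(F)\equiv n\Big[\int y^2\,dB\{F(y)\}-\Big(\int y\,dB\{F(y)\}\Big)^2\Big]. \tag{2.2}$$

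HDR's estimate, multiplied by $n$, is $v_n^\circ(\hat F_h)$, where $\hat F_h(y)\equiv n^{-1}\sum_i\int I(Y_i+hu\le y)K(u)\,du$. It remains meaningful if $K$ changes sign.

In regression we obtain higher-order accuracy by extrapolation. For an integer $m\ge1$, put

$$\tilde v_h\equiv\sum_{j=1}^m(-1)^{j-1}\binom mj\hat v_{jh}. \tag{2.3}$$

Every term can be computed by resampling. Schucany and Sommers (1977) used extrapolation in the bandwidth for density estimators, and Bickel and Yahav (1988) applied extrapolation in the sample size to the bootstrap.

## 3. Results

Fix $s>0$ and $M\ge1$, and let $l$ be the largest integer strictly less than $s$. A function has *$s$-norm at most $M$* if it and its derivatives up to order $l$ are bounded by $M$, and those of order $l$ are Hölder continuous with exponent $s-l$ and constant $M$. Let $\mathcal P_s$ be the class of laws satisfying the following conditions.

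- (A1) $E\exp(|X|/M)\le2$.
- (A2) For each $x$, the conditional distribution function $F(\cdot\mid x)$ of $Y$ has a density $f(\cdot\mid x)$ with $s$-norm at most $M$.
- (A3) For some $\beta$ with $|\beta|\le M$ we have $E[X\{F(X^T\beta\mid X)-p\}]=0$, and all eigenvalues of $J\equiv E\{XX^Tf(X^T\beta\mid X)\}$ are at least $1/M$.

Throughout, $P\in\mathcal P_s$, $K$ is bounded, $\int K=1$ and $\int|u|^{\max(s,1)}|K(u)|\,du<\infty$. We treat two cases.

*Case R (regression).* Here $K\ge0$, $v_n=v_n(P)$ and $\hat v_h=v_n(\hat P_h)$.

*Case L (location, as in HDR).* Here $d=1$, $X\equiv1$, $E|Y|^{1/M}\le M$, and $K$ may change sign. We take $v_n=v_n^\circ(F)$ and $\hat v_h=v_n^\circ(\hat F_h)$, so there is no truncation.

Put $F_h(y\mid x)\equiv\int F(y-hu\mid x)K(u)\,du$, let $f_h$ be its derivative in $y$, and define

$$\begin{aligned}
\Psi_h(b)&\equiv E[X\{F_h(X^Tb\mid X)-p\}],\\
J_h(b)&\equiv E\{XX^Tf_h(X^Tb\mid X)\},\\
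\Sigma_h(b)&\equiv E[XX^T\{p^2+(1-2p)F_h(X^Tb\mid X)\}].
\end{aligned}$$

For small $h$, $\Psi_h$ has a unique zero $\beta_h$ near $\beta$ (Lemma 4.3). Write $J_h\equiv J_h(\beta_h)$, $\Sigma_h\equiv\Sigma_h(\beta_h)$ and $V_h\equiv J_h^{-1}\Sigma_hJ_h^{-1}$. Then $V\equiv V_0$ is the usual asymptotic covariance matrix.

With $\psi_b(x,y)\equiv x\{I(y\le x^Tb)-p\}$, put

$$\hat\Psi_h(b)\equiv n^{-1}\sum_i\int\psi_b(X_i,Y_i+hu)K(u)\,du,\qquad b_h\equiv\beta_h-J_h^{-1}\hat\Psi_h(\beta_h).$$

Thus $b_h$ is the linear approximation to a root of $\hat\Psi_h$. Let $K_h\equiv h^{-1}K(\cdot/h)$ and let $\phi_\tau$ be the $N(0,\tau^2)$ density, a scale of zero meaning a unit mass at the origin. Define

$$K_x^*\equiv K_h*\phi_{\tau(x)},\qquad \tau(x)^2\equiv x^TV_hx/n,$$

$$\hat J_h(b)\equiv n^{-1}\sum_iX_iX_i^TK^*_{X_i}(X_i^Tb-Y_i),\qquad \hat J_h\equiv\hat J_h(b_h).$$

Here and below, terms with a zero covariate vector are taken to be zero. Finally, put

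$$a_h\equiv(nh+n^{1/2})^{-1/2},\qquad \nu\equiv n^{-\min(s/2,\,1/4)}.$$

**THEOREM 3.1.** *In Cases R and L there are constants $h_0,C>0$, depending only on $d,p,s,M$ and $K$, such that for large $n$,*

$$|v_n-V|\le C\{n^{-s/2}+n^{-1/2}(\log n)^C\}. \tag{3.1}$$

*Moreover, outside an event whose probability is $O(n^{-A})$ for every $A$, uniformly in $P$, we have simultaneously in $h$*

$$|\hat v_h-\hat J_h^{-1}\Sigma_h\hat J_h^{-1}|\le(\log n)^C\times\begin{cases}\nu^2,& n^{-1/2}\le h\le h_0,\\ \nu^{3/2},&0\le h<n^{-1/2}.\end{cases} \tag{3.2}$$

Hence (3.2) holds almost surely for large $n$, even if $h$ is chosen from the data. For $s\ge1/2$ the two remainders are $n^{-1/2}$ and $n^{-3/8}$, apart from logarithms. In its narrower setting, HDR's formula (3.1) has remainder $n^{-1/2}$ on our scale, without the logarithms. At $h=0$, $\hat J_h$ has the form produced by the induced smoothing of Brown and Wang (2005), so the theorem shows that the pairs bootstrap performs this smoothing implicitly.

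**THEOREM 3.2.** *In Case R or L, let $s>1/2$ and let $P$ be fixed. Let $h=h(n)\ge0$ be nonrandom, with $h\to0$ and $h/(h+n^{-1/2})\to\omega\in[0,1]$. Then*

$$\hat v_h-v_n=a_hZ_n+(V_h-V)+o_p(a_h+h^s), \tag{3.3}$$

*where $Z_n$ converges in distribution to $-J^{-1}WV-VWJ^{-1}$. Here $W$ is a symmetric Gaussian matrix with mean zero and*

$$\operatorname{var}\{\operatorname{tr}(AW)\}=E\{(X^TAX)^2f(X^T\beta\mid X)\kappa_\omega(X)\} \tag{3.4}$$

*for every matrix $A$, where $\kappa_\omega(x)\equiv\int(K_\omega*\phi_{(1-\omega)\sigma(x)})^2$ and $\sigma(x)^2\equiv x^TVx$.*

*Suppose also that $s=r\ge2$ is an integer, each $f(\cdot\mid x)$ has a continuous $r$th derivative, and $\int u^jK=0$ for $1\le j<r$. Put $c_h\equiv(-h)^r\int u^rK/r!$. Then*

$$V_h-V=c_h\big(J^{-1}\dot\Sigma J^{-1}-J^{-1}\dot JV-V\dot JJ^{-1}\big)+o(h^r), \tag{3.5}$$

*where, with $f^{(j)}$ standing for $f^{(j)}(X^T\beta\mid X)$ and $\gamma\equiv-J^{-1}E(Xf^{(r-1)})$,*

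$$\dot J\equiv E\{XX^T(f^{(r)}+f'X^T\gamma)\},\qquad\dot\Sigma\equiv(1-2p)E\{XX^T(f^{(r-1)}+fX^T\gamma)\}.$$

For a vector $e\ne0$, the limiting variance of $e^TZ_ne$ is

$$4E\{(e^TJ^{-1}X)^2(e^TVX)^2f\,\kappa_\omega(X)\}.$$

This is positive, because $E\{(e^TJ^{-1}X)(e^TVX)f\}=e^TVe>0$. In particular, when $s>1/2$ the pairs bootstrap estimates the variance of every linear combination of the coefficients with relative error of exact order $n^{-1/4}$.

In Case L we have $\dot\Sigma=0$. Under the conditions for (3.5), a subsequence argument gives, for *every* nonrandom $h\to0$,

$$\frac{\hat v_h}{v_n}-1=-\frac2f\bigg[\Big\{\frac fn\int(K_h*\phi_\tau)^2\Big\}^{1/2}N_n+c_h\Big\{f^{(r)}-\frac{f'f^{(r-1)}}f\Big\}\bigg]+o_p(a_h+h^r). \tag{3.6}$$

Here $\tau^2=p(1-p)/(nf^2)$ and $N_n$ is asymptotically standard normal. If $nh^2\to\infty$, the integral is asymptotic to $h^{-1}\int K^2$. We then obtain the bias and limit law of HDR's Theorem 3.1, with no need for $nh^3/\log n\to\infty$ or for a derivative of $K$. If $nh^2\to0$, then $n^{1/4}(\hat v_h-v_n)$ has the normal limit found by Hall and Martin, with variance $2\pi^{-1/2}\{p(1-p)\}^{3/2}f^{-4}$. When the bias coefficient is nonzero, the error is $o_p(n^{-1/4})$ precisely when $n^{1/2}h\to\infty$ and $n^{1/(4r)}h\to0$.

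Our last theorem concerns mean squared error and optimality. Put

$$\varepsilon_n\equiv n^{-\min\{s/2,\ s/(2s+1)\}}.$$

**THEOREM 3.3.** *Consider Case R, with any $s>0$.*

(i) *Fix $m\ge s$ in* (2.3). *For large $n$ and $0\le h\le h_0/m$,*

$$\sup_{P\in\mathcal P_s}\big(E|\tilde v_h-v_n|^2\big)^{1/2}\le C(a_h+h^s+n^{-s/2}).$$

*This is $O(\varepsilon_n)$ for $h=n^{-1/(2s+1)}$. If $s\le1/2$ it is also $O(\varepsilon_n)$ for the unsmoothed estimate $\tilde v_0=\hat v_0$.*

(ii) *Let $\mu$ be any law on $\mathbb R^d$ with bounded support and nonsingular second moment matrix, and let $M$ be sufficiently large. There is $c>0$ such that, for all large $n$ and every estimator $\check v$,*

$$P\{|\check v-v_n(P)|\ge c\,\varepsilon_n\}\ge c$$

*for some $P\in\mathcal P_s$ under which $X$ has law $\mu$ and the conditional $p$th quantile is linear.*

Thus for $s>1/2$ smoothing lowers the error from $n^{-1/4}$ to the optimal order, whose exponent does not depend on $d$. For $s\le1/2$ no method has a better worst-case rate than the unsmoothed bootstrap. The reason is that $\beta$ can be located only to within $n^{-1/2}$, and over that distance the density may change by $n^{-s/2}$.

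The laws used to prove (ii) have bounded support, so for $X\equiv1$ the bound applies to the untruncated variance (2.2). In particular, HDR's rate is minimax when $s=r$. The bandwidth in (i) depends on $s$, and we do not study its empirical choice.

## 4. Technical details

Put $\lambda\equiv\log n$ and $\bar s\equiv\min(s,1)$, and take $n$ large. We write $u\lesssim v$, or $u=\tilde O(v)$, if $|u|\le\lambda^Cv$ for some constant $C$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, and an event is negligible if its probability is. Bounds are uniform in $P$ and $h$. In Lemmas 4.1 and 4.2 they depend on $Q$ only through the constants in the hypotheses.

Call a law $Q$ *diffuse* if $|X|\le\lambda^2$ almost surely and

$$Q(|Y+z-X^Tb|\le t)\lesssim t+n^{-1}\qquad\text{for all }b,\ z\text{ and }t\ge0. \tag{4.1}$$

Such a law may be discrete. Write $\psi_{b,z}(x,y)\equiv\psi_b(x,y+z)$.

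**LEMMA 4.1.** *Let $Q$ be diffuse, and let $Q_n$ be the empirical law of $n$ observations from $Q$. Outside a negligible event, $Q_n$ is diffuse and, for all $b,b',z$,*

$$|(Q_n-Q)\psi_{b,z}|\le C\lambda^3n^{-1/2},\qquad (Q_n-Q)\psi_{b,z}\psi_{b,z}^T\lesssim n^{-1/2}, \tag{4.2}$$

$$(Q_n-Q)(\psi_{b,z}-\psi_{b',z})\lesssim(|b-b'|/n)^{1/2}+n^{-1}. \tag{4.3}$$

PROOF. Consider a class of sets of fixed finite Vapnik–Chervonenkis dimension. The relative deviation inequalities [Boucheron, Bousquet and Lugosi (2005), Theorem 5.1] imply that, with probability at least $1-2e^{-\lambda^2}$, every set $A$ in the class satisfies

$$|Q_n(A)-Q(A)|\le C[\lambda\{Q(A)/n\}^{1/2}+\lambda^2/n].$$

Apply this to intersections of at most two half-spaces with at most one set of the form $\{\pm x_j>t\}$ or $\{\pm x_jx_{j'}>t\}$. The slabs in (4.1) are in this class, so $Q_n$ is diffuse.

Writing $x_j=\int_0^{\lambda^2}\{I(x_j>t)-I(-x_j>t)\}\,dt$, and treating $x_jx_{j'}$ likewise, gives (4.2). For (4.3), note also that $\psi_{b,z}-\psi_{b',z}$ vanishes outside the slab $|y+z-x^Tb|\le\lambda^2|b-b'|$, and use (4.1). □

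The next lemma takes the place of the order statistic formula.

**LEMMA 4.2.** *Let $Q$ be diffuse, let $|b_0|\le C$, and let $J,\Sigma$ be any symmetric matrices with eigenvalues in $[1/C,C]$. Put $V=J^{-1}\Sigma J^{-1}$ and*

$$\rho(t)\equiv n^{1/2}Q\psi_{b_0+n^{-1/2}t}-Jt.$$

*Suppose that $Q\psi_{b_0}\psi_{b_0}^T-\Sigma\lesssim n^{-1/2}$ and $\rho(0)\lesssim\nu$, and that for some $\eta\in\{0,n^{-1/4}\}$,*

$$\rho(t)-\rho(t')\lesssim\nu|t-t'|+\eta|t-t'|^{1/2}+n^{-1/2},\qquad |t|,|t'|\le\lambda^4. \tag{4.4}$$

*Let $G$ be $N(0,V)$ and $\Gamma\equiv E\{\rho(G)G^T\}$. Then $\Gamma\lesssim\nu$ and*

$$v_n(Q)=V-J^{-1}\Gamma-\Gamma^TJ^{-1}+\tilde O(\nu^2+\eta\nu^{1/2}).$$

PROOF. In this proof the sample is drawn from $Q$. Write $b(t)\equiv b_0+n^{-1/2}t$ and

$$\xi_i(t)\equiv\psi_{b(t)}(X_i,Y_i)-Q\psi_{b(t)},\qquad S(t)\equiv n^{-1/2}\sum_i\xi_i(t).$$

Define $T$ by $b(T)=\hat\beta$. Define $T_i$ similarly, using the minimizer of least norm when observation $i$ is deleted.

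The variables $T$, $T_i$ and $\sup_t|S(t)|$ are bounded by a power of $n$, and $|\rho(t)|\le n+C|t|$. Negligible events therefore contribute negligibly to all expectations below. Pathwise bounds refer to the event of Lemma 4.1. The hypotheses give $\rho(t)\lesssim\nu$ for $|t|\le\lambda^4$, and hence $\Gamma\lesssim\nu$.

*Step 1: stability.* The function

$$H(t)\equiv n^{-1/2}\sum_i\psi_{b(t)}(X_i,Y_i)=Jt+\rho(t)+S(t)$$

is a subgradient in $t$ of the convex criterion (2.1). By (4.2), $t^TH(t)\ge|t|^2/(2C)$ when $|t|=\lambda^4$. Hence $|T|\le\lambda^4$, the constraint $|b|\le n$ is inactive, and zero is a subgradient at $T$.

Two subgradients at $T$ differ only through observations with $Y_i=X_i^T\hat\beta$. There are $\tilde O(1)$ of these, since $Q_n$ is diffuse. Thus $H(T)\lesssim n^{-1/2}$. Deleting an observation changes $H$ by at most $\lambda^2n^{-1/2}$, so also $|T_i|\le\lambda^4$ and $H(T_i)\lesssim n^{-1/2}$ for every $i$. Subtracting, and using (4.3) and (4.4), we get

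$$|T-T_i|\lesssim\nu|T-T_i|+n^{-1/4}|T-T_i|^{1/2}+n^{-1/2}.$$

Since $\nu$ is a negative power of $n$, it follows that

$$\max_i|T-T_i|\lesssim n^{-1/2}. \tag{4.5}$$

*Step 2: reduction to a cross moment.* Put $L\equiv-J^{-1}S(0)$ and $R\equiv S(T)-S(0)$. Then $L\lesssim1$, $R\lesssim n^{-1/4}$ and

$$T=L-J^{-1}\{\rho(T)+R\}+\tilde O(n^{-1/2}).$$

In particular $T-L\lesssim\nu$. As $EL=0$ and $\operatorname{cov}(L)=V+\tilde O(n^{-1/2})$,

$$v_n(Q)=\operatorname{cov}(T)=V-J^{-1}\Gamma_1-\Gamma_1^TJ^{-1}+\tilde O(\nu^2), \tag{4.6}$$

where $\Gamma_1\equiv E[\{\rho(T)+R\}L^T]$.

*Step 3: $R$ is almost uncorrelated with $L$.* Write $\zeta_i(t)\equiv\xi_i(t)-\xi_i(0)$, so that $R=n^{-1/2}\sum_i\zeta_i(T)$. By (4.1) and (4.5), for a suitable constant $C'$,

$$\zeta_i(T)-\zeta_i(T_i)\lesssim I\{|Y_i-X_i^Tb(T_i)|\le\lambda^{C'}/n\}+n^{-1}.$$

Since $T_i$ is independent of $(X_i,Y_i)$, (4.1) shows that the right side has mean $\tilde O(n^{-1})$. Therefore

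$$E\{\zeta_i(T)L^T\}=E\{\zeta_i(T_i)L^T\}+\tilde O(n^{-1}).$$

Now $L=L_i-n^{-1/2}J^{-1}\xi_i(0)$, where $L_i$ depends only on the other observations. Given those observations, $\zeta_i(T_i)$ has mean zero, so $E\{\zeta_i(T_i)L_i^T\}=0$. Also $\xi_i(0)\lesssim1$, and $E|\zeta_i(T_i)|\lesssim n^{-1/2}$ by (4.1). Hence $E\{\zeta_i(T)L^T\}\lesssim n^{-1}$. Summing over $i$ gives

$$E(RL^T)\lesssim n^{-1/2}. \tag{4.7}$$

*Step 4: normal approximation.* Theorem 1.1 of Zhai (2018) concerns $n$ independent, identically distributed, centered vectors in $\mathbb R^d$ of norm at most $D$. It states that $n^{-1/2}$ times their sum is within quadratic Wasserstein distance $5d^{1/2}D(1+\log n)n^{-1/2}$ of the normal law with the same covariance.

Since $\operatorname{cov}(L)^{1/2}-V^{1/2}\lesssim n^{-1/2}$, we may therefore construct $G$, on an extended space, with $E|L-G|^2\lesssim n^{-1}$. Then $E|T-G|\lesssim\nu$, and (4.4) gives

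$$E\{\rho(T)L^T\}-\Gamma\lesssim\nu E|T-G|+\eta E|T-G|^{1/2}+n^{-1/2}+\nu E|L-G|\lesssim\nu^2+\eta\nu^{1/2}.$$

Together with (4.6) and (4.7), this proves the lemma. □

**LEMMA 4.3.** *There are $h_0,\delta_0\in(0,1]$ such that, for $0\le h\le h_0$, $\Psi_h$ has a unique zero $\beta_h$ in the ball $|b-\beta|\le\delta_0$. On this ball the eigenvalues of $J_h(b)$ and $\Sigma_h(b)$ lie in $[1/C,C]$. The function $h\mapsto V_h$ has $s$-norm at most $C$ on $[0,h_0]$.*

PROOF. By (A1), (A2) and the moment condition on $K$, the functions $\Psi_h(b)$, $J_h(b)$ and $\Sigma_h(b)$ have bounded $s$-norms in $(b,h)$. The first and third are Lipschitz, and $J_h(b)$ is the derivative of $\Psi_h(b)$ in $b$. In the positive definite order,

$$\Sigma_0\ge\min(p,1-p)^2E(XX^T)\ge\min(p,1-p)^2J/M.$$

The eigenvalue bounds follow by continuity.

For small $\delta_0$, and then small $h_0$, the map $b\mapsto b-J^{-1}\Psi_h(b)$ is a contraction of the ball into itself with constant $1/2$. Its fixed point $\beta_h$ is Lipschitz in $h$, which settles the last claim for $s\le1$. For $s>1$, repeated differentiation of $\Psi_h(\beta_h)=0$ shows that $\beta_h$ has bounded $s$-norm. The chain rule gives the same for $V_h$. □

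**PROOF OF THEOREM 3.1, CASE R.** Let $P'$ be $P$ conditioned on $|X|\le\lambda^2$. It is diffuse, by (A2). By (A1), samples from $P$ and $P'$ can be made to agree outside a negligible event, and the means of functions bounded by a fixed power of $1+|X|$ differ negligibly. So $v_n(P)-v_n(P')$ is negligible, and the conclusions of Lemma 4.1 hold for a sample from $P$.

Apply Lemma 4.2 with $Q=P'$, $b_0=\beta$, $\Sigma=\Sigma_0$ and $\eta=0$. Its hypotheses hold because $J_0(b)$ is Hölder continuous with exponent $\bar s$. For the same reason $|\rho(t)|\le Cn^{-\bar s/2}|t|^{1+\bar s}$ for all $t$, up to a negligible term. Thus $|\Gamma|\le Cn^{-\bar s/2}$, and (3.1) follows.

For the bootstrap, put $z=hu$ in (4.2) and (4.3) and integrate against $K(u)$. Outside a negligible event, $D_h\equiv\hat\Psi_h-\Psi_h$ satisfies, for all $h,b,b'$,

$$|D_h(b)|\le C\lambda^3n^{-1/2},\qquad D_h(b)-D_h(b')\lesssim(|b-b'|/n)^{1/2}+n^{-1}. \tag{4.8}$$

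We claim that, outside a further negligible event,

$$D_h(b)-D_h(b')\lesssim(nh)^{-1/2}|b-b'|+n^{-1} \tag{4.9}$$

for all $n^{-1/2}\le h\le1$ and $|b|,|b'|\le M+2$.

To see this, work under $P'$ and put $\bar K(z)\equiv\int_{-\infty}^zK$. The left side of (4.9) is a centered average of the terms

$$X_i\big[\bar K\{(X_i^Tb-Y_i)/h\}-\bar K\{(X_i^Tb'-Y_i)/h\}\big].$$

These are $\tilde O\{\min(1,|b-b'|/h)\}$ and have mean absolute value $\tilde O(|b-b'|)$. Their variance is therefore $\tilde O(|b-b'|^2/h)$, and Bernstein's inequality gives (4.9) on any grid of polynomial size. The function $\bar K$ is Lipschitz, and for $\delta\ge0$,

$$|\bar K\{(1+\delta)z\}-\bar K(z)|\le C\min(\delta|z|,|z|^{-1})\le C\delta^{1/2}.$$

A sufficiently fine polynomial grid thus yields the claim.

Fix a sample outside these events. For each $h\le h_0$ we apply Lemma 4.2 with $Q=\hat P_h$, $b_0=b_h$ and the matrices $J_h,\Sigma_h$. The law $\hat P_h$ is diffuse, being a mixture of translates in $y$ of the empirical law. By (4.8), $|b_h-\beta_h|\le C\lambda^3n^{-1/2}$. The second moment hypothesis then follows from (4.2) and the Lipschitz continuity of $\Sigma_h(b)$.

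For $b,b'$ within $2\lambda^4n^{-1/2}$ of $\beta_h$,

$$\Psi_h(b)-\Psi_h(b')-J_h(b-b')\lesssim n^{-\bar s/2}|b-b'|.$$

Combined with (4.8), this gives (4.4) with $\eta=n^{-1/4}$. Combined with (4.9), it gives (4.4) with $\eta=0$ when $h\ge n^{-1/2}$. Taking $b=b_h$ and $b'=\beta_h$ in these bounds gives $\rho(0)\lesssim\nu$.

It remains to compute $\Gamma$. If $G$ is $N(0,V_h)$ and $x\ne0$, regressing $G$ on $x^TG$ shows that

$$n^{1/2}E\{I(y\le n^{-1/2}x^TG)\,G^T\}=\phi_{\tau(x)}(y)\,x^TV_h.$$

Put $x=X_i$ and $y=Y_i+hu-X_i^Tb_h$. Multiply on the left by $X_iK(u)$, integrate over $u$ and average over $i$. The result is

$$\Gamma=(\hat J_h-J_h)V_h. \tag{4.10}$$

Hence $\hat J_h-J_h\lesssim\nu$, and

$$\hat v_h=V_h-J_h^{-1}(\hat J_h-J_h)V_h-V_h(\hat J_h-J_h)J_h^{-1}+\tilde O(\nu^2+\eta\nu^{1/2}). \tag{4.11}$$

The explicit terms equal $\hat J_h^{-1}\Sigma_h\hat J_h^{-1}+\tilde O(\nu^2)$. This proves (3.2). □

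**PROOF OF THEOREM 3.1, CASE L.** The $k$th order statistic, truncated to $[-n,n]$, is a version of $\hat\beta$. For $y\ge n$, the order statistic exceeds $y$ in absolute value with probability at most $2^{n+1}(My^{-1/M})^{\min(k,n-k+1)}$. Truncation therefore changes its variance negligibly, and (3.1) follows from Case R.

The proofs of (4.8)–(4.10), and of the bounds on $\rho$, did not use the sign of $K$. They apply to $\hat\Psi_h=\hat F_h-p$. Let $\mathcal I$ be the closed interval with center $b_h$ and half-length $\lambda^4n^{-1/2}$. For $y<y+\delta$ in $\mathcal I$,

$$\hat F_h(y+\delta)-\hat F_h(y)\ge J_h\delta-\lambda^C\{\nu\delta+(\delta/n)^{1/2}+n^{-1}\}\ge-\lambda^{C'}/n.$$

So the running supremum $\tilde F$ of $\hat F_h$ over $\mathcal I$ differs from $\hat F_h$ by $\tilde O(n^{-1})$ there. Extend $\tilde F$ on both sides with slope 1 until it reaches 0 and 1.

This gives a diffuse law with bounded support. Its function $\rho$ differs from that of $\hat F_h$ by $\tilde O(n^{-1/2})$ for $|t|\le\lambda^4$. The second moment hypothesis of Lemma 4.2 holds because $\Sigma_h=p(1-p)$ and $\tilde F(b_h)-p\lesssim n^{-1/2}$. Hence $v_n^\circ(\tilde F)$ has the expansion (4.11), and it suffices to prove that

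$$v_n^\circ(\hat F_h)-v_n^\circ(\tilde F)\lesssim n^{-1/2}. \tag{4.12}$$

For $j=1,2$, and $F_*$ equal to either function, we use the identity

$$\int(y-b_h)^j\,dB\{F_*(y)\}=j\int(y-b_h)^{j-1}[I(y\ge b_h)-B\{F_*(y)\}]\,dy. \tag{4.13}$$

The tail bounds below justify this integration by parts. We show that the region to the left of $\mathcal I$ contributes negligibly to the right side. The region to the right is treated symmetrically.

Put $u_0\equiv4^{-2/p}$. We have $\sup|\hat F_h-F_h|\le C\lambda^3n^{-1/2}$ and $\sup|F_h-F|\le Ch$, and $f_h\ge1/C$ within $\delta_0$ of $\beta$. After reducing $h_0$ if necessary, it follows that

$$-u_0\le F_*(y)\le p-\lambda n^{-1/2}\qquad\text{to the left of }\mathcal I.$$

Hoeffding's inequality gives $B(u)\le e^{-2\lambda^2}$ for $0\le u\le p-\lambda n^{-1/2}$. For $|u|\le u_0$,

$$|B(u)|\le4^n|u|^k\le|u|^{k/2}\le4^{-n}.$$

Outside a negligible event, $\max_i|Y_i|\le y_0\equiv e^{\lambda^2/2}$. The range between $-2y_0$ and $\mathcal I$ then contributes $O(e^{-\lambda^2})$. For $y<-2y_0$ we have $|F_*(y)|\le C/|y|$, because $\int|uK|<\infty$. There $|B\{F_*(y)\}|\le(C/|y|)^{k/2}$, and the contribution is again negligible.

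By Stirling's formula, $B'\le Cn^{1/2}$ on $[0,1]$. Hence $B(\hat F_h)-B(\tilde F)\lesssim n^{-1/2}$ on $\mathcal I$. The two versions of (4.13) are thus $\tilde O(n^{-j/2})$ and differ by $\tilde O(n^{-(j+1)/2})$. This proves (4.12). □

When $h$ is of order $n^{-1/2}$ or less, the displacement of $b_h$ from $\beta_h$ is comparable to the width of $K_x^*$ and cannot be ignored. To deal with it, put $U\equiv n^{1/2}(b_h-\beta_h)$, $\bar J_h(b)\equiv E\hat J_h(b)$ and

$$W_n(t)\equiv a_h^{-1}(\hat J_h-\bar J_h)(\beta_h+n^{-1/2}t).$$

**LEMMA 4.4.** *In both cases $E|U|^2+E|W_n(U)|^2\le C$ for $0\le h\le h_0$. Under the conditions of Theorem 3.2, $W_n(U)$ converges in distribution to $W$.*

PROOF. The vector $U$ is a normalized sum of independent centered vectors bounded by $C|X_i|$. Each of its moments is therefore bounded.

Put $w\equiv h+n^{-1/2}$ and $g_t(x,y)\equiv xx^TK_x^*(x^T\beta_h+n^{-1/2}x^Tt-y)$. Then

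$$W_n(t)=(w/n)^{1/2}\sum_i\{g_t(X_i,Y_i)-Eg_t\}.$$

Both $K_x^*$ and $\tau(x)(K_x^*)'$ have $L^1$ norm at most $C$ and supremum norm at most $C/\{h+\tau(x)\}$. Since $\tau(x)\asymp n^{-1/2}|x|$, the latter bound is at most $C(1+|x|^{-1})/w$. Conditions (A1) and (A2) now give

$$E|g_t|^q+E|\nabla_tg_t|^q\le C_qw^{1-q}\quad(q\ge1),\qquad E(|X||g_t|)\le C. \tag{4.14}$$

As $nw\ge1$, Rosenthal's inequality bounds each moment of $W_n(t)$ and $\nabla W_n(t)$ uniformly in $t$. Take $q>\max(d,4)$. By the Sobolev–Morrey inequality, the Hölder norm of $W_n$ of order $1-d/q$ on any unit cube has bounded $q$th moment. Summing over the cubes $\Delta$ of the integer lattice,

$$E|W_n(U)|^2\le\sum_\Delta\big(E\sup_\Delta|W_n|^4\big)^{1/2}P(U\in\Delta)^{1/2}\le C.$$

The same bounds make $(U,W_n)$ tight, with the topology of local uniform convergence for $W_n$. Let $(U_\infty,W_\infty)$ be a subsequential limit. By (4.14) and $nw\to\infty$, Lyapunov's condition holds, so the limit is jointly Gaussian. The covariance between $U$ and $W_n(t)$ is $O(w^{1/2})$, so $U_\infty$ and $W_\infty$ are independent.

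For $x\ne0$, Plancherel's theorem shows that $wK_x^*(w\,\cdot)$ converges in $L^2$ to $K_\omega*\phi_{(1-\omega)\sigma(x)}$. The function $f(\cdot\mid x)$ is bounded and continuous. Dominated convergence, with dominating function $C(|X|^4+|X|^3)$, shows that $\operatorname{var}[\operatorname{tr}\{AW_n(t)\}]$ tends to (3.4) for each $t$.

Thus $W_\infty(t)$ has the law of $W$ for every $t$. By independence, so does $W_\infty(U_\infty)$. The continuous mapping theorem completes the proof. □

**PROOF OF THEOREM 3.2.** With $G$ distributed as $N(0,V_h)$, we have $\bar J_h(b)=EJ_h(b+n^{-1/2}G)$. Hölder continuity of $J_h(\cdot)$ gives, for every $s>0$,

$$|\hat J_h-J_h-a_hW_n(U)|\le Cn^{-\bar s/2}(1+|U|). \tag{4.15}$$

Substitute this into (4.11), subtract $v_n$ and use (3.1). Put

$$Z_n\equiv-J_h^{-1}W_n(U)V_h-V_hW_n(U)J_h^{-1}.$$

By Lemma 4.4, $Z_n$ has the stated limit.

For $s>1/2$, the remaining terms are $O_p(n^{-s/2}+\lambda^Cn^{-1/2})$, together with a term $\tilde O(n^{-3/8})=o(a_h)$ when $h<n^{-1/2}$. Also $a_h+h^s\ge C^{-1}n^{-s/(2s+1)}$ for all $h$, and $s/(2s+1)<\min(s/2,1/2)$. This proves (3.3).

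Under the additional conditions, Taylor's theorem and dominated convergence give, as $h\to0$ and $b\to\beta$,

$$\begin{aligned}
\Psi_h(b)-\Psi_0(b)&=c_hE(Xf^{(r-1)})+o(h^r),\\
J_h(b)-J_0(b)&=c_hE(XX^Tf^{(r)})+o(h^r),\\
\Sigma_h(b)-\Sigma_0(b)&=c_h(1-2p)E(XX^Tf^{(r-1)})+o(h^r).
\end{aligned}$$

The first line yields $\beta_h=\beta+c_h\gamma+o(h^r)$. Expanding $J_0(b)$ and $\Sigma_0(b)$ about $\beta$, we obtain $J_h=J+c_h\dot J+o(h^r)$ and $\Sigma_h=\Sigma_0+c_h\dot\Sigma+o(h^r)$. These imply (3.5). □

**PROOF OF THEOREM 3.3.** (i) Since $|\hat v_h|\le n^3$, the exceptional event in (4.11) contributes negligibly to the mean squared error. By (4.11), (4.15) and Lemma 4.4,

$$(E|\hat v_h-V_h|^2)^{1/2}\le C(a_h+n^{-s/2}+\lambda^Cn^{-1/2}).$$

Here the remainder in (4.11) is $O(n^{-s/2})$ if $s\le1/2$, and is $O(a_h+\lambda^Cn^{-1/2})$ otherwise.

Up to sign, $\sum_{j=1}^m(-1)^{j-1}\binom mjV_{jh}-V$ is an $m$th difference of the function $h\mapsto V_h$. It is $O(h^s)$ by Lemma 4.3, because $m>l$. Now use (3.1), the inequality $a_{jh}\le a_h$, and the bound $\lambda^Cn^{-1/2}=O(a_h+h^s+n^{-s/2})$.

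(ii) If two laws have $\chi^2$ divergence $O(n^{-1})$, the larger error probability of any test between them based on $n$ observations is bounded away from zero [Tsybakov (2009), Theorem 2.2]. It suffices to find two such laws whose values of $v_n$ differ by at least a constant times $\varepsilon_n$.

Let $X$ have law $\mu$ and put $\Omega\equiv E(XX^T)$. Let $g$ be a smooth, compactly supported density with $p$th quantile 0, equal to a constant $\theta>0$ on $[-3,3]$. Let $\chi$ be smooth, even and supported in $[-1,1]$, with $\int\chi=0$ and $\chi(0)=1$. Choose it nonnegative on $[-\frac12,\frac12]$ and nonpositive elsewhere. For small $\delta$,

$$g_\delta(y)\equiv g(y)+\delta^s\chi(y/\delta)$$

is a density with $p$th quantile 0 and bounded $s$-norm. All laws below belong to $\mathcal P_s$ when $M$ and $n$ are large.

Suppose first that $s>1/2$, and take $\delta=n^{-1/(2s+1)}$. Let $Y$ be independent of $X$, with density $g$ or $g_\delta$. The divergence is $O(\delta^{2s+1})=O(n^{-1})$. The two values of $V$ are $p(1-p)\Omega^{-1}$ times $\theta^{-2}$ and $(\theta+\delta^s)^{-2}$. By (3.1), $v_n-V=o(\delta^s)$ under both laws. Since $\delta^s=\varepsilon_n$, this case is proved.

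Suppose now that $s\le1/2$, and take $\delta=n^{-1/2}$, so that $\delta^s=\nu=\varepsilon_n$. This time we leave the bump in place and move the quantile. Let $\chi_1$ be smooth, odd and supported in $1<|y|<3$, with $\int_0^\infty\chi_1=1$. For fixed $t\in\mathbb R^d$, let $P_t$ have conditional density

$$g_\delta(y)+\chi_1(y)\int_0^{\delta x^Tt}g_\delta(u)\,du.$$

Its conditional $p$th quantile is $\delta x^Tt$. Its divergence from $P_0$ is $O(\delta^2)=O(n^{-1})$.

Apply Lemma 4.2 with $Q=P_t$, $b_0=\delta t$, $J=\theta\Omega$, $\Sigma=p(1-p)\Omega$ and $\eta=0$. Then $V$ does not depend on $t$. We have $\rho(0)=0$, the derivative of $\rho$ is bounded, and

$$\rho'(u)=\delta^sE[XX^T\chi\{X^T(t+u)\}],\qquad|u|\le\lambda^4.$$

Gaussian integration by parts gives $\Gamma=E\{\rho'(G)\}V$. Hence

$$v_n(P_t)=V-2p(1-p)\theta^{-3}\delta^s\,\Omega^{-1}\Lambda(t)\Omega^{-1}+\tilde O(\delta^{2s}),$$

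where $\Lambda(t)\equiv E[XX^T\chi\{X^T(t+G)\}]$ and $G$ is independent of $X$. The function $\Lambda$ does not depend on $n$, so we need only show that it is not constant.

For every $\sigma>0$,

$$\int\chi\phi_\sigma=\int\chi(y)\{\phi_\sigma(y)-\phi_\sigma(\tfrac12)\}\,dy>0.$$

Thus $\operatorname{tr}\Lambda(0)>0$. By Fubini's theorem there is a vector $e$ with $X^Te\ne0$ almost surely on $\{X\ne0\}$. Dominated convergence gives $\Lambda(ze)\to0$ as $z\to\infty$. So $\Lambda(t)\ne\Lambda(0)$ for some fixed $t$, and $P_0$ and $P_t$ are the required pair. □
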